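# The Union Characterization of Locally Farkas-Minkowski Systems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Puente and Vera de Serio characterized the locally Farkas-Minkowski ($LFM$) systems in $\mathbb R^n$ through their unions with bounded Farkas-Minkowski ($FM$) systems, under a relative interior condition. This paper gives a form of their theorem without that condition and determines the Banach spaces where it holds. Say that $\sigma$ is $FM$ over $\sigma^1$ if each consequence of $\sigma$ follows from finitely many inequalities of $\sigma\cup\sigma^1$. In a weakly compactly generated space, a consistent system is $LFM$ if and only if it is $FM$ over every $FM$ system whose solution set is weakly compact and meets its own. In any other Banach space, no family of $FM$ systems characterizes the $LFM$ property in this way. Norm compact solution sets suffice exactly in separable spaces, and in $\mathbb R^n$ all the families that work are described. The original conclusion, that the union itself is $FM$, is recovered with norm compact sets under the strong CHIP, provided that the space is separable and either it is a Hilbert space or the solution set has a relative interior point.

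**Key Words:** infinite linear inequality systems, locally Farkas-Minkowski systems, weakly compactly generated spaces, strong CHIP.

**AMS subject classification:** 90C34, 46B26, 15A39.

## 1 Introduction

Let $\sigma=\{a_t(x)\ge b_t,\ t\in T\}$ be a consistent system of continuous linear inequalities in a real Banach space $X$, with an arbitrary index set $T$ and solution set $F$. The system is Farkas-Minkowski ($FM$) when all its consequences follow from finite subsystems. It is locally Farkas-Minkowski ($LFM$) when this is required only of the consequences that are active at some point of $F$. Puente and Vera de Serio (1999) introduced the second class in $\mathbb R^n$, and their Theorem 4.4 describes it in terms of the first:

> A system $\sigma$ in $\mathbb R^n$ is $LFM$ if and only if $\sigma\cup\sigma^1$ is $FM$ for each $FM$ system $\sigma^1$ whose solution set $F^1$ is bounded and satisfies $\operatorname{ri}F\cap\operatorname{ri}F^1\ne\emptyset$.

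Fajardo and López (1999) and Li et al. (2000) studied the $LFM$ property, also called the basic constraint qualification, for convex systems. Dinh et al. (2007) and Li et al. (2007, 2008) developed the theory in infinite dimensions. It is known from this work that an $LFM$ system is $FM$ if every functional bounded below on $F$ attains its infimum, for instance if $F$ is weakly compact. For two sets, the corresponding properties are the strong CHIP of Deutsch et al. (1997) and the closedness condition of Burachik and Jeyakumar (2005). Ernst and Théra (2007) compared them in $\mathbb R^n$ by means of half-strips in the boundary. These results concern a given system or a given family of sets. We know of none that decides in which spaces, or with which systems $\sigma^1$, unions characterize the $LFM$ property.

In this paper we answer both questions for a form of the theorem that needs no qualification. We ask only that the consequences *of $\sigma$* follow from finite parts of $\sigma\cup\sigma^1$, and that $F\cap F^1\neq\emptyset$. Our main result, Theorem 4.1, is that weakly compact sets $F^1$ characterize the $LFM$ systems in this sense whenever $X$ is weakly compactly generated (WCG), and that no family of sets does so otherwise. Norm compact sets suffice exactly when $X$ is separable. In $\mathbb R^n$, Theorem 4.2 lists all the families that work.

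We also consider the stronger conclusion that $\sigma\cup\sigma^1$ is $FM$. For bounded sets $F^1$ whose interior meets $F$, it characterizes the $LFM$ systems only in reflexive spaces (Corollary 3.1). Theorem 4.3 nevertheless establishes it, with norm compact sets and the strong CHIP, in every separable space when $\operatorname{ri}F\neq\emptyset$, and in separable Hilbert spaces for arbitrary $F$.

Section 2 fixes the notation. Section 3 studies the union with a single $FM$ system, and section 4 contains the characterizations. Section 5 translates the main result into a statement about Lagrange multipliers.

## 2 Preliminaries and Notation

The dual $X^*$ carries the weak\* topology, and $Y^\perp$ is the annihilator of $Y\subset X$. The set $\operatorname{cone}S$ is the convex cone generated by $S\cup\{0\}$, and $d(x,F)$ is the distance from $x$ to $F$. We write $\operatorname{ri}F$ for the interior of $F$ relative to its closed affine hull.

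All systems are consistent. The characteristic cone of $\sigma$ is
$$K=\operatorname{cone}\{(a_t;b_t),\ t\in T;\ (0;-1)\}\subset X^*\times\mathbb R .$$
By the generalized Farkas lemma (Zhu (1966), Dinh et al. (2007)), $a(x)\ge b$ is a consequence of $\sigma$ if and only if $(a;b)\in\operatorname{cl}K$. It is a consequence of a finite subsystem if and only if $(a;b)\in K$. Thus $\sigma$ is $FM$ exactly when $K$ is closed.

For $x\in F$, the active cone and the cone of inward normals are
$$A(x)=\operatorname{cone}\{a_t: a_t(x)=b_t\},\qquad N(F,x)=\{a\in X^*: a(y)\ge a(x)\text{ for all }y\in F\}.$$
The system is $LFM$ if $A(x)=N(F,x)$ for every $x\in F$. The inclusion $A(x)\subset N(F,x)$ always holds.

If $(a;a(x))=\sum\lambda_t(a_t;b_t)+\mu(0;-1)$ with nonnegative coefficients, then $\sum\lambda_t(a_t(x)-b_t)+\mu=0$, so only active constraints occur. Hence
$$(a;a(x))\in K\iff a\in A(x)\qquad(x\in F).\tag{2.1}$$
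It follows that $FM$ systems are $LFM$. It also follows that the converse holds when each $a\in X^*$ bounded below on $F$ attains its infimum there.

From now on $\sigma^1$ denotes an $FM$ system, with solution set $F^1$ and characteristic cone $K^1$. Every non-empty closed convex set is such an $F^1$, and $K^1$ depends only on $F^1$. We call $\sigma$ and $\sigma^1$ *compatible* if $F\cap F^1\neq\emptyset$. Their union then has characteristic cone $K+K^1$ and active cones $A(x)+N(F^1,x)$.

The pair $(F,F^1)$ has the *strong CHIP* if
$$N(F\cap F^1,x)=N(F,x)+N(F^1,x)\quad\text{for all }x\in F\cap F^1 .$$
By the Moreau-Rockafellar sum rule (Zălinescu (2002)), this holds if one set meets the interior of the other. In $\mathbb R^n$ it holds if the relative interiors meet (Rockafellar (1970), Corollary 23.8.1).

A Banach space is WCG if it is the closed linear span of a weakly compact set. By Krein's theorem, that set can be taken convex and symmetric. In a separable space it can also be taken norm compact. Separable spaces, reflexive spaces and $c_0(\Gamma)$ are WCG, while $\ell_\infty$ is not; see Fabian et al. (2011).

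Finally, we use the theorem of James (1964): a bounded closed convex set on which every $a\in X^*$ attains its infimum is weakly compact.

## 3 Unions with a Farkas-Minkowski System

**Definition 3.1.** Let $\sigma$ and $\sigma^1$ be compatible. We say that $\sigma$ is *$FM$ over* $\sigma^1$ if
$$\operatorname{cl}K\subset K+K^1,$$
that is, if every consequence of $\sigma$ is a consequence of a finite subsystem of $\sigma\cup\sigma^1$. We call $\sigma^1$ *absorbent* if $F^1$ is weakly compact or one-dimensional.

In the language of Boţ (2010), the first condition says that $K+K^1$ is closed regarding $\operatorname{cl}K$. It clearly holds when $\sigma\cup\sigma^1$ is $FM$.

The following lemma is a zero duality gap statement of a known type; compare Goberna et al. (2014).

**Lemma 3.1.** *Let $\sigma$ be compatible with an absorbent system $\sigma^1$. If $a(x)>b$ for all $x\in F\cap F^1$, then $(a;b)\in K+K^1$.*

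*Proof.* Fix $x_0\in F\cap F^1$. The set $W=\{x\in F^1:a(x)\le b\}$ misses $F$. We claim that some finite subsystem, with indexes $t_1,\dots,t_m$, has no solution in $W$. This is clear if $W$ is empty or weakly compact. Otherwise $W$ is a closed interval in a line through $x_0$, and a constraint violated at its point nearest to $x_0$ is violated on all of $W$.

Therefore the set
$$Z=\{(a_{t_1}(x)-b_{t_1},\dots,a_{t_m}(x)-b_{t_m},\,b-a(x)):x\in F^1\}$$
misses $\mathbb R^{m+1}_+$. It is convex, and it is compact or polyhedral, so the two sets can be strongly separated. This gives $\lambda_i,\mu\ge0$ with
$$\sum_i\lambda_i(a_{t_i}(x)-b_{t_i})+\mu(b-a(x))<0\quad\text{for all }x\in F^1 .$$
Taking $x=x_0$ shows that $\mu>0$, and we may assume $\mu=1$. Then $(a;b)-\sum\lambda_i(a_{t_i};b_{t_i})$ is a consequence of $\sigma^1$, so it belongs to $K^1$. □

**Lemma 3.2.** *Let $\sigma$ be compatible with an absorbent system $\sigma^1$. Then $\sigma$ is $FM$ over $\sigma^1$ if and only if*
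$$N(F,x)\subset A(x)+N(F^1,x)\quad\text{for all }x\in F\cap F^1.\tag{3.1}$$
*The union $\sigma\cup\sigma^1$ is $FM$ if and only if (3.1) holds and $(F,F^1)$ has the strong CHIP.*

*Proof.* By (2.1) applied to the union, (3.1) says that $K+K^1$ contains each consequence of $\sigma$ that is active at a point of $F\cap F^1$. The remaining consequences belong to $K+K^1$ by Lemma 3.1. This proves the first assertion.

Every functional bounded below on $F\cap F^1$ attains its infimum there. So the union is $FM$ if and only if it is $LFM$. This means that both inclusions
$$A(x)+N(F^1,x)\subset N(F,x)+N(F^1,x)\subset N(F\cap F^1,x)$$
are equalities for every $x\in F\cap F^1$. □

**Theorem 3.1.** *An $LFM$ system $\sigma$ is $FM$ over every compatible absorbent system $\sigma^1$. Their union is $FM$ if and only if $(F,F^1)$ has the strong CHIP.*

*Proof.* Condition (3.1) holds because $A(x)=N(F,x)$. □

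This contains the direct implication of the theorem quoted in section 1. It also applies when the relative interiors are disjoint.

**Example 3.1.** The system $\sigma=\{(1-t)t^{-1}x+t(1-t)^{-1}y\ge2,\ 0<t<1\}$ of Puente and Vera de Serio (1999) is $LFM$, with $F=\{x>0,\ xy\ge1\}$. Let $F^1$ be the segment joining $(-1,3)$ and $(3,-1)$. It is tangent to $F$ at $(1,1)$, so the strong CHIP fails and the union is not $FM$. Still, $\sigma$ is $FM$ over $\sigma^1$. For instance, $x\ge0$ follows neither from $\sigma^1$ nor from a finite part of $\sigma$, but it follows from $\sigma^1$ and the constraint with $t=1/3$.

To exclude all other choices of $\sigma^1$, we need a converse.

**Lemma 3.3.** *If $\sigma^1$ is not absorbent, there is an $LFM$ system $\sigma$ with $F^1\cap\operatorname{int}F\neq\emptyset$ that is not $FM$ over $\sigma^1$.*

*Proof.* We first find a non-empty closed convex set $G_0\subset F^1$ and a continuous affine function $\psi$ that is positive on $G_0$ and has infimum $0$ there. If $F^1$ is bounded, James's theorem gives such a $\psi$ with $G_0=F^1$.

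If $F^1$ is unbounded, some $u\in X^*$ is unbounded on it. Since $\dim F^1\ge2$, there is $v\in X^*$ such that the unbounded convex set $(u,v)(F^1)\subset\mathbb R^2$ has non-empty interior. This interior is stable under a recession direction of its closure, so it contains a half-strip. Hence there are continuous affine functions $\varphi,\psi$ with $(\varphi,\psi)(F^1)\supset[1,\infty)\times[0,1]$. We take
$$G_0=\{x\in F^1:\varphi(x)\ge1,\ \psi(x)\ge1/\varphi(x)\}.$$

In both cases, fix $p\in G_0$, put $G=\frac12(p+G_0)\subset F^1$, and write $\psi-\frac12\psi(p)=a-b$ with $a\in X^*$. Then
$$a>b\text{ on }G,\qquad\inf_Ga=b,\qquad\inf_{F^1}a<b .$$
Consider the closed convex set
$$F=\{x\in X:d(x,G)^2\le a(x)-b\}.$$
It contains $G$ in its interior, and $a>b$ on $F$. Let $\sigma$ consist of all the non-trivial supporting inequalities of $F$. Its solution set is $F$, and it is $LFM$.

Suppose that
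$$(a;b)=\sum_{i=1}^m\lambda_i(a_i;b_i)+(a^1;b^1),$$
with $\lambda_i>0$, $(a_i;b_i)$ in $\sigma$ and $(a^1;b^1)\in K^1$. Since $\inf_{F^1}a<b$, we have $m\ge1$. Take $x_k\in G$ with $a(x_k)\to b$. All the slacks $a_i(x_k)-b_i$ and $a^1(x_k)-b^1$ are nonnegative, so $a_1(x_k)\to b_1$.

If $a(w)>0$ and $\theta=a(w)/\|w\|^2$, then $x_k+\theta w\in F$ for all $k$. Hence $a_1(x_k)+\theta a_1(w)\ge b_1$, and in the limit $a_1(w)\ge0$. It follows that $a_1=\mu a$ with $\mu>0$, and then $b_1=\mu b$. So $(a_1;b_1)$ is active nowhere on $F$, a contradiction. Thus $(a;b)\in\operatorname{cl}K\setminus(K+K^1)$. □

**Corollary 3.1.** *$X$ is reflexive if and only if the following holds for every $\sigma$ in $X$: the system $\sigma$ is $LFM$ exactly when $\sigma\cup\sigma^1$ is $FM$ for all $\sigma^1$ with $F^1$ bounded and $F\cap\operatorname{int}F^1\neq\emptyset$.*

*Proof.* In a reflexive space, Theorem 3.1 gives one implication. Lemma 3.2, applied to balls centered at points of $F$, gives the other. In a non-reflexive space, apply Lemma 3.3 to the unit ball. □

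## 4 Characterizations of LFM Systems

**Definition 4.1.** A family $\mathcal T$ of $FM$ systems in $X$ is a *test family* if, for every $\sigma$, the system $\sigma$ is $LFM$ exactly when it is $FM$ over each compatible member of $\mathcal T$.

By Lemma 3.3, the members of a test family are absorbent. The next lemma constructs a single system that escapes all of them when the space is too large.

**Lemma 4.1.** *Let $\mathcal Y$ be a family of proper closed subspaces of $X$ that contains the finite-dimensional subspaces and is stable under closed sums of two members. There is a system $\sigma$ with $F=\{0\}$ that is not $LFM$, although $\sigma\cup\sigma^1$ is $FM$ whenever $0\in F^1\subset Y$ for some $Y\in\mathcal Y$.*

*Proof.* Each $Y\in\mathcal Y$ has infinite codimension, since otherwise $X\in\mathcal Y$. Choose $Y_0\in\mathcal Y$ so that $V=Y_0^\perp$ has the least possible Hamel dimension $\kappa$. This cardinal is infinite. By minimality,
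$$\dim(V\cap Y^\perp)=\dim\,(\operatorname{cl}(Y_0+Y))^\perp=\kappa\quad\text{for all }Y\in\mathcal Y.\tag{4.1}$$

Let $(e_\alpha)_{\alpha<\kappa}$ be a Hamel basis of $V$, indexed by the initial ordinal $\kappa$, and let $W$ be an algebraic complement of $V$ in $X^*$. For $a\notin W$, call *leading coefficient* the non-zero coefficient of largest index in the $V$-component of $a$. Let $A$ consist of $W$ and of all functionals with positive leading coefficient. Then $A$ is a convex cone and $-e_0\notin A$.

We claim that
$$A+Y^\perp=X^*\quad\text{for all }Y\in\mathcal Y.\tag{4.2}$$
Given $a\in X^*$, let $\beta<\kappa$ bound the indexes that occur in $a$. The span of $\{e_\alpha:\alpha\le\beta\}$ has dimension less than $\kappa$. By (4.1), some $u\in V\cap Y^\perp$ lies outside this span, and we may take its leading coefficient positive. Then $a+u\in A$, which proves (4.2).

Let $\sigma=\{a(x)\ge0,\ a\in A\}$. For $x\neq0$, (4.2) with $Y=\mathbb Rx$ gives $a\in A$ with $a(x)<0$. So $F=\{0\}$ and $A(0)=A\neq X^*=N(F,0)$, and $\sigma$ is not $LFM$.

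If $0\in F^1\subset Y\in\mathcal Y$, then $K^1\supset Y^\perp\times\{0\}$. By (4.2), $K+K^1=X^*\times(-\infty,0]$, which is closed. □

**Theorem 4.1.** *For a real Banach space $X$, the following are equivalent:*

*(i) $X$ is weakly compactly generated.*

*(ii) A system $\sigma$ in $X$ is $LFM$ if and only if it is $FM$ over every compatible $FM$ system with a weakly compact solution set.*

*(iii) There is a test family in $X$.*

*Moreover, there is a test family with norm compact solution sets if and only if $X$ is separable. In both cases, the translates of one set form a test family.*

*Proof.* (i)⇒(ii). Theorem 3.1 gives the direct implication. For the converse, let $Q$ be a weakly compact, convex and symmetric set with dense linear span. For $x\in F$, take $F^1=x+Q$. Then $N(F^1,x)=Q^\perp=\{0\}$, and (3.1) becomes $N(F,x)\subset A(x)$. So $\sigma$ is $LFM$, and the translates of $Q$ already form a test family. If $X$ is separable, $Q$ can be chosen norm compact.

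(ii)⇒(iii) is immediate.

(iii)⇒(i). Suppose that $X$ is not WCG and that $\mathcal T$ is a test family. The family $\mathcal Y$ of WCG closed subspaces of $X$ satisfies the hypotheses of Lemma 4.1. Let $\sigma$ be the system given there.

Each compatible $\sigma^1\in\mathcal T$ is absorbent by Lemma 3.3, so the closed span of $F^1$ belongs to $\mathcal Y$. Hence $\sigma\cup\sigma^1$ is $FM$, and $\sigma$ is $FM$ over $\sigma^1$. But $\sigma$ is not $LFM$, a contradiction.

If $X$ is not separable, the same argument with the family of separable closed subspaces excludes norm compact test families. □

**Remark 4.1.** The negative part also applies to the original form of the theorem. Let $X$ be non-WCG, and let $\mathcal T$ be any family whose members have an $FM$ union with each $LFM$ system satisfying $F^1\cap\operatorname{int}F\ne\emptyset$. By Lemma 3.3 these members are absorbent. So the non-$LFM$ system of Lemma 4.1 has an $FM$ union with every compatible member of $\mathcal T$.

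In $\mathbb R^n$ we can describe all the test families. Given an ordered basis $v_1,\dots,v_n$, call a functional $a$ *lexicographically positive* if the first non-zero term of $a(v_1),\dots,a(v_n)$ is positive.

We recall that, if a convex set $Z$ of functionals does not contain $0$, all its elements are lexicographically positive in a suitable basis (Hammer (1955)). To see this, choose $v_1\ne0$ with $a(v_1)\ge0$ on $Z$, and apply induction to $\{a\in Z:a(v_1)=0\}$.

**Theorem 4.2.** *A family $\mathcal T$ of $FM$ systems in $\mathbb R^n$ is a test family if and only if:*

*(i) the solution set of each member is bounded or one-dimensional; and*

*(ii) for each $x\in\mathbb R^n$ and each ordered basis, some member has $x\in F^1$ and all the non-zero elements of $N(F^1,x)$ lexicographically positive.*

*Proof.* Assume (i) and (ii). Theorem 3.1 shows that $LFM$ systems are $FM$ over the compatible members of $\mathcal T$. If $\sigma$ is not $LFM$, take $x\in F$ and $a\in N(F,x)\setminus A(x)$. Choose a basis that makes $A(x)-a$ lexicographically positive, and take $\sigma^1$ from (ii). Then $0\notin(A(x)-a)+N(F^1,x)$, so (3.1) fails.

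Condition (i) is necessary by Lemma 3.3. Suppose that (i) holds and (ii) fails. After an affine change of coordinates, (ii) fails at $x=0$ for the standard basis. Identify functionals with vectors, and define $B_0=\mathbb R^0$ and
$$B_m=\{(s,w)\in[0,1]\times\mathbb R^{m-1}:d(w,B_{m-1})^2\le s\}.$$
By induction, $B_m$ is compact and convex, it contains $0$, and its other elements are lexicographically positive. It also contains all sufficiently small positive multiples of any given lexicographically positive vector.

Put $S=B_{n-1}\times\{-1\}$ and $a_0=(0,\dots,0,-1)$, and let
$$F=\{x:a(x)\ge\|x\|^2\text{ for all }a\in S\}.$$
We have $N(F,0)=\operatorname{cone}S$. Indeed, $S\subset N(F,0)$ is clear. If all the elements of $S$ are nonnegative at $v$, then $v+\varepsilon a_0$ has a positive multiple in $F$ for each $\varepsilon>0$. Since $\operatorname{cone}S$ is closed, the bipolar theorem gives the other inclusion.

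Let $\sigma$ consist of all the inequalities valid on $F$, except the positive multiples of $(a_0;0)$. Its solution set is $F$, because the inequalities $(a_0;-\varepsilon)$ remain. In each non-zero constraint active at $0$, the first $n-1$ coordinates form a lexicographically positive vector. Hence $a_0\notin A(0)$, and $\sigma$ is not $LFM$.

It remains to show that $(a_0;0)\in K+K^1$ for each compatible $\sigma^1\in\mathcal T$. If $0\notin F^1$, then $a_0>0$ on $F\cap F^1$, and Lemma 3.1 applies. If $0\in F^1$, there is a lexicographically negative $h=(h',h_n)\in N(F^1,0)$. If $h'=0$, then $h$ is a positive multiple of $a_0$, so $(a_0;0)\in K^1$. Otherwise, for small $\theta>0$,
$$a_0-\theta h=(1+\theta h_n)\Big(\frac{-\theta h'}{1+\theta h_n},\,-1\Big)$$
belongs to $\operatorname{cone}S$ and is not a multiple of $a_0$. Thus
$$(a_0;0)=(a_0-\theta h;0)+\theta(h;0)\in K+K^1 .$$
So $\mathcal T$ is not a test family. □

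**Example 4.1.** Any locally finite cover of $\mathbb R^n$ by compact convex sets gives a test family, even if the interiors do not cover. Indeed, one of the sets contains $x+\sum_ik^{-i}v_i$ for infinitely many integers $k\ge1$, and that set satisfies (ii). In contrast, the family of all compact convex sets of dimension less than $n$ fails (ii), because each $N(F^1,x)$ contains a line.

We now return to the conclusion that the union itself is $FM$. By Lemma 3.2, we need sets $F^1$ that have the strong CHIP with $F$. A weakly compact set has empty interior in a non-reflexive space, so such sets have to be constructed. The next two lemmas do this.

**Lemma 4.2.** *Let $F$ be closed and convex, with $0\in F$, and let $M$ be its closed linear span. Let $C$ be weakly compact, convex and symmetric. Assume that $M\cap C$ meets $\operatorname{ri}F$ and spans a dense subspace of $M$. If $Q=\operatorname{conv}(C\cup2(M\cap C))$, then $(F,Q)$ has the strong CHIP.*

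*Proof.* Note that $M\cap Q=2(M\cap C)$. We first prove that
$$N(M\cap Q,x)\subset M^\perp+N(Q,x)\quad\text{for }x\in M\cap Q.\tag{4.3}$$
Let $a\in N(M\cap Q,x)$, so that $a(x)\le0$. If $a(x)=0$, then by symmetry $a$ vanishes on $M\cap C$, and $a\in M^\perp$.

If $a(x)<0$, then $a\ge a(x)/2>a(x)$ on $M\cap C$. Lemma 3.1, applied to $FM$ representations of $M$ and $C$, gives $g\in M^\perp$ with $a-g\ge a(x)$ on $C$. The same inequality holds on $M\cap Q$, where $g$ vanishes. So it holds on $Q$, and $a-g\in N(Q,x)$. This proves (4.3).

Now let $x\in F\cap Q$ and $a\in N(F\cap Q,x)$. In the space $M$, the set $M\cap Q$ meets the interior of $F$. The sum rule in $M$ and the Hahn-Banach theorem give $a_1\in N(F,x)$ with $a-a_1\in N(M\cap Q,x)$. The result follows from (4.3) and the inclusion $M^\perp\subset N(F,x)$. □

For Hilbert spaces we use fixed sets of contractions, as in Hutchinson (1981), and a step-size estimate in the spirit of Crandall and Liggett (1971). The last part of the proof is the usual passage from linear regularity to the strong CHIP (Bauschke et al. (1999)).

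**Lemma 4.3.** *Let $F$ be closed and convex in a Hilbert space, with metric projection $P$. Let $C$ be norm compact and convex, with $0\in F\cap C$. There is a norm compact convex set $Q\supset C$ such that $P(Q)\subset Q$, and $(F,Q)$ has the strong CHIP.*

*Proof.* Let $B\supset C$ be a closed ball centered at $0$, of diameter $\delta$. Since $P$ is nonexpansive and $P0=0$, we have $P(B)\subset F\cap B$. For $0<h\le1$, the map
$$\Gamma_h(R)=\operatorname{cl}\operatorname{conv}P\big((1-h)R+hC\big)$$
acts on the non-empty compact convex subsets of $F\cap B$. It is a contraction of ratio $1-h$ for the Hausdorff metric, which is complete. Let $R_h$ be its fixed point. We compare $R_t$ and $R_h$ for $0<t\le h\le1$.

*Step 1: $\Gamma_h(R_t)\subset R_t$, and hence $R_h\subset R_t$.* Let $y\in R_t$, $c\in C$, $u=(1-h)y+hc$ and $s=t/h$. The contraction $w\mapsto P((1-s)w+su)$ of the whole space has $Pu$ as its fixed point. It maps $R_t$ into itself, because for $w\in R_t$
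$$(1-s)w+su=(1-s)w+(s-t)y+tc\in(1-t)R_t+tC .$$
Therefore $Pu\in R_t$, which gives the first inclusion. Iterating $\Gamma_h$ gives the second.

*Step 2: $e:=\max_{y\in R_t}d(y,R_h)\le\delta\sqrt{3h}$.* Let $y\in R_t$ and $c\in C$. Let $p$ be the projection of $y$ onto $R_h$, and put $q=P(p+h(c-p))\in R_h$. The two projections satisfy
$$\langle y-p,q-p\rangle\le0,\qquad\langle p+h(c-p)-q,\,y-q\rangle\le0 .$$
Consequently,
$$h\langle c-p,y-q\rangle\le\langle q-p,y-q\rangle=\langle q-p,y-p\rangle-\|q-p\|^2\le0 .$$
Since $\|q-p\|\le h\delta$, we obtain $\langle c-p,y-p\rangle\le h\delta^2$. As $Pp=p$, it follows that
$$d\big(P((1-t)y+tc),R_h\big)^2\le\|(1-t)(y-p)+t(c-p)\|^2\le(1-t)^2e^2+3th\delta^2 .$$
The distance to $R_h$ is convex and continuous, so the same bound holds on $\Gamma_t(R_t)=R_t$. Thus $te^2\le(1-(1-t)^2)e^2\le3th\delta^2$.

*Step 3: conclusion.* The set $R=\operatorname{cl}\bigcup_tR_t$ is convex by Step 1. By Steps 1 and 2 it lies within $\delta\sqrt{3h}$ of the compact set $R_h$ for every $h$, so it is compact. Step 1 and continuity give $P((1-h)R+hC)\subset R$ for $0<h\le1$, and this is trivial for $h=0$. Hence $Q=\operatorname{conv}(R\cup C)$ is compact and $P(Q)\subset Q$.

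Finally, let $x\in F\cap Q$ and $a\in N(F\cap Q,x)$. For $y\in Q$ we have $Py\in F\cap Q$, so
$$a(y)+\|a\|\,d(y,F)\ge a(Py)\ge a(x).$$
Thus $x$ minimizes $a+\|a\|\,d(\cdot,F)$ on $Q$. The sum rule gives a subgradient $u$ of $d(\cdot,F)$ at $x$ with $a+\|a\|u\in N(Q,x)$. Since $-u\in N(F,x)$, we get $a\in N(F,x)+N(Q,x)$. □

**Theorem 4.3.** *Let $\sigma$ be a system in $X$, and assume one of the following:*

*(a) $X$ is reflexive;*

*(b) $X$ is WCG, $\operatorname{ri}F\neq\emptyset$, and the closed span of $F-F$ is WCG.*

*Then $\sigma$ is $LFM$ if and only if $\sigma\cup\sigma^1$ is $FM$ for every compatible $FM$ system $\sigma^1$ such that $F^1$ is weakly compact and $(F,F^1)$ has the strong CHIP.*

*The same equivalence holds with norm compact sets $F^1$ under either of the following assumptions:*

*(c) $X$ is separable and $\operatorname{ri}F\ne\emptyset$;*

*(d) $X$ is a separable Hilbert space.*

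*Proof.* The direct implication is Theorem 3.1. For the converse, fix a point of $F$ and translate it to $0$. By Lemma 3.2, it suffices to find a convex set $Q\ni0$ with the required compactness, such that $N(Q,0)=\{0\}$ and $(F,Q)$ has the strong CHIP.

In case (a), take the unit ball.

In cases (b) and (c), let $M$ be the closed span of $F$. Let $C$ be the closed convex symmetric hull of a generating set for $X$, a generating set for $M$ and a point of $\operatorname{ri}F$. The generating sets are taken weakly compact in (b) and norm compact in (c). Then Lemma 4.2 gives $Q$.

In case (d), apply Lemma 4.3 to a norm compact, convex and symmetric set $C$ with dense span.

In the last three cases $N(Q,0)\subset C^\perp=\{0\}$. □

**Note.** The system of Lemma 4.1 has $F=\{0\}$, so it satisfies all the assumptions on $F$ in Theorem 4.3. Hence the WCG assumption on $X$ in (b) cannot be dropped, nor can separability in (c) and (d). We do not know whether the assumptions on $F$ in (b) and (c) can be removed. Theorem 4.1 has no such restriction.

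## 5 An application to optimization theory

Let $c\in X^*$, and let $F^1$ be a weakly compact convex set that meets $F$. Consider the pair of problems
$$(P)\quad\inf\{c(x):x\in F\cap F^1\},$$
$$(D)\quad\sup_{\lambda\in\mathbb R_+^{(T)}}\ \inf_{x\in F^1}\Big(c(x)-\sum_t\lambda_t(a_t(x)-b_t)\Big),$$
where $\mathbb R_+^{(T)}$ is the set of nonnegative multipliers with finite support.

Some $\lambda$ has dual value at least $b$ if and only if $(c;b)\in K+K^1$. So Lemma 3.1 gives $v(P)=v(D)$, and $(D)$ is solvable if and only if $(c;v(P))\in K+K^1$. Solvability therefore depends on the system chosen to represent $F$.

Call $\sigma$ a *best representation* of $F$ if, for all such $c$ and $F^1$, the problem $(D)$ is solvable for $\sigma$ whenever it is solvable for some system with solution set $F$.

**Theorem 5.1.** *Every $LFM$ system is a best representation of its solution set. The converse holds for all systems in $X$ if and only if $X$ is WCG.*

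*Proof.* By Theorems 3.1 and 4.1, it is enough to show that $\sigma$ is a best representation exactly when it is $FM$ over every compatible $\sigma^1$ with $F^1$ weakly compact.

If the latter holds, then $K+K^1=\operatorname{cl}K+K^1$. This set contains $\tilde K+K^1$ for the characteristic cone $\tilde K$ of any representation of $F$. So $\sigma$ is a best representation.

Conversely, let $\sigma$ be a best representation and $(c;b)\in\operatorname{cl}K$. If $b<v(P)$, then $(c;b)\in K+K^1$ by Lemma 3.1. If $b=v(P)$, the dual problem is solvable for the system of all consequences of $\sigma$. It is then solvable for $\sigma$, and again $(c;b)\in K+K^1$. □
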